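\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Robust Vector-Field Path Following Under Arbitrarily Fast Uncertainty: An Exact Condition on the Internal Dynamics and a Model-Free Control That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guiding vector field prescribes the motion of some coordinates of an underactuated mechanical system and leaves the others to the internal dynamics. If the inertia and input matrices vary arbitrarily fast, stability of the zero dynamics does not decide whether the state can be kept bounded. This paper determines what does, for systems with as many inputs as guided coordinates. Fix a compact convex torque set, and a permitted state set on which the model and its derivatives are bounded. Controllers of finite bandwidth can follow the field robustly and with arbitrary accuracy if and only if an explicit differential inclusion respects both sets with a margin. Whenever this holds, one sampled-data law, built on calibrated forecasting, solves the task at every sufficiently fine resolution. It uses exact samples of the constraint error, but no model, no control direction and no measurement of the internal state. Under polynomial growth bounds and a Lyapunov condition on the inclusion, an adaptive version that also monitors the size of the state converges globally to the path with bounded velocities and torques. An example shows that proportional error feedback, however accurate, can destabilize a system that the new law handles.
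\end{abstract}

\section{Introduction}
A robot that follows a geometric path must reach it, advance along it, and keep the rest of its state within safe limits. Guiding vector fields (GVFs) settle the first two requirements at the kinematic level, even for self-intersecting paths \cite{yao}. Yin, Li, Liu, Yao and Wang \cite{yin} recently brought them to the level of forces and torques. They treat the field as a velocity constraint and enforce it by constraint-following control (CFC) \cite{chen}. Their uncertainty may enter every system matrix, may be mismatched, and may vary at any rate. Given a nominal model, an uncertainty envelope of known form and a definiteness condition on the input gain, they bound the path-following error.

The third requirement is not addressed there. In an underactuated system, mismatched uncertainty disappears from the equation of the constraint error, but it still acts on the remaining coordinates. The usual remedy is a minimum-phase assumption. It appears in recent GVF designs \cite{gool}, and it underlies model-free methods such as funnel control \cite{funnel,survey}, where the internal dynamics are driven by the output and not by the input. To reach that form, one changes coordinates in a way that depends on the input matrix. When this matrix varies, the new equations contain its rate, for which no bound is available here.

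Other approaches cover parts of the problem. Weakened conditions on the input gain \cite{zhou} concern the regulated output. Differential games characterize the sets that can be kept invariant \cite{card}, and for a class of linear systems with convex uncertainty, knowing the uncertain parameter does not help stabilization \cite{blanchini}. The controllers in these two works need the model and the full state. It remains to find which internal motions are unavoidable when a constraint is enforced, and whether the others can be avoided without a model.

This article answers both questions by connecting CFC with calibrated forecasting \cite{fv,kf,vovk,fh}. The number of inputs equals the number of guided coordinates throughout. There are two main contributions.
\begin{itemize}
\item For a compact convex torque set, and a permitted state set on which the model and its derivatives are bounded, Theorem~\ref{thm1} gives a necessary and sufficient condition for following a given GVF robustly and with arbitrary accuracy. Necessity holds for all controllers of finite bandwidth, including those that know the model and the future of the uncertainty. For sufficiency, one law that reads only the constraint error is enough, once its resolution is fine enough for the system. In the limit, this law also minimizes the worst case of every continuous finite-horizon cost on the state (Corollary~\ref{cor1}).
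\item Theorem~\ref{thm2} removes the tuning and is global. It assumes invertible averaged input gains, polynomial growth and a Lyapunov condition, all with unknown constants, and it monitors one scalar measure of the state. The path-following error vanishes if the sampling period tends to zero, and is ultimately bounded at a fixed period.
\end{itemize}
Two analytical examples complete the picture. In the first, the controller of \cite{yin}, with identity weighting, makes an internal velocity diverge although its assumptions hold and the zero dynamics are exponentially stable. The second decides the role of roll damping for a planar vertical take-off and landing (PVTOL) aircraft.

Section~\ref{s2} states the problem. Section~\ref{s3} contains the main results, Section~\ref{s4} the examples, and Section~\ref{s5} the conclusion.

{\it Notation}: Norms are Euclidean or induced, $\mathbb B$ is the closed unit ball of the appropriate dimension, and $\operatorname{conv}$ denotes the convex hull. Sums of sets are Minkowski sums. Solutions are absolutely continuous and satisfy their equations almost everywhere.

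\section{Preliminaries and problem formulation}\label{s2}
\subsection{Uncertain mechanical systems}
Consider
\begin{equation}\label{mech}
M(q,\sigma)\ddot q+C(q,\dot q,\sigma)\dot q+g(q,\sigma)=B(q,\sigma)\tau,
\end{equation}
with $q\in\mathbb R^n$, $\tau\in\mathbb R^m$, $m\le n$ and $M\succ0$. The uncertainty $\sigma(t)$ is any measurable signal with values in a compact subset $\Sigma$ of a Euclidean space. The functions $M,C,g,B$ and their first derivatives in $(q,\dot q)$ are continuous. This is the model of \cite{yin}, with all time dependence carried by $\sigma$.

\subsection{Vector-field-guided constraint}
Let $\zeta=Aq$ consist of $m$ distinct entries of $q$, so that $AA^\top=I$. The desired path is $\mathcal P=f(\mathbb R)$, where $f\in C^3(\mathbb R,\mathbb R^m)$. Put $\phi=\zeta-f(w)$ and $K=\operatorname{diag}(k_1,\dots,k_m)\succ0$. Up to the orientation of the virtual coordinate $w$, the construction of \cite{yao,yin} is
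\begin{equation}\label{gvf}
\dot w=1+f'(w)^\top K\phi,\qquad \beta=\dot\zeta-f'(w)+K\phi .
\end{equation}
The constraint is $\beta=0$. We have $\dot\phi=-(I+f'f'^\top)K\phi+\beta$. For bounded $\beta$, the proof of \cite[Proposition~2]{yin} gives
\begin{equation}\label{iss}
\limsup_{t\to\infty}\|\phi\|\le \frac1{\min_i k_i}\limsup_{t\to\infty}\|\beta\| .
\end{equation}
Since $\dist(\zeta,\mathcal P)\le\|\phi\|$, a small $\beta$ gives a small path-following error. If $f'$ is bounded, it also makes $\dot w$ close to $1$, so the system advances along the path.

With $x=(q,\dot q,w)$, write \eqref{mech} and \eqref{gvf} as
\begin{equation}\label{sys}
\dot x=F(x,\sigma)+G(x,\sigma)\tau,\qquad\beta=h(x).
\end{equation}
Let $H=\partial h/\partial x$, $a=HF$ and $D=HG=AM^{-1}B$. Then $\dot\beta=a+D\tau$. The linear map $E\eta=(0,A^\top\eta,0)$ satisfies
\begin{equation}\label{E}
h(x+E\eta)=h(x)+\eta,\quad HE=I,\quad\|E\eta\|=\|\eta\|.
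\end{equation}

\subsection{Calibrated forecasting}
A forecaster is calibrated if its errors average to zero separately over each group of occasions on which it made about the same forecast \cite{fv}. If the groups are defined by continuous weights, a deterministic forecaster can achieve this against any sequence of outcomes. It keeps one error account for each group, and chooses each forecast by a fixed-point argument so that the sum of the squared accounts cannot grow to first order. This device is due to Kakade and Foster \cite{kf}, Vovk, Takemura and Shafer \cite{vovk}, and Foster and Hart \cite{fh}. Perchet \cite{perchet} used calibration to steer average payoffs in known games. We borrow the accounts and the sum-of-squares estimate. Here the forecast is a torque, and its effect on the error is unknown.

\subsection{Problem formulation}
\subsubsection{Problem statement}
A \emph{task} consists of a nonempty set $\mathcal X_0$ of initial states, a closed set $\mathcal S$ of permitted states, and a nonempty compact convex set $\mathcal U\subset\mathbb R^m$ of torques. For instance, $\mathcal S$ may limit a passive angle and its rate.

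\begin{assump}\label{a1}
The functions $F,G,h,H$ and the $x$-derivatives of $F,G,H$ are bounded on $\mathcal S\times\Sigma$.
\end{assump}

This holds if $\mathcal S$ is compact, or compact modulo periods of the model and the path. To express robustness, we add a small measurable perturbation $d$ to all state equations:
\begin{equation}\label{pert}
\dot x=F(x,\sigma)+G(x,\sigma)\tau+d,\qquad\|d(t)\|\le\rho .
\end{equation}

\begin{defn}
A \emph{policy} assigns a measurable torque $\tau:[0,\infty)\to\mathcal U$ to each pair of signals $(\sigma,d)$. It has \emph{finite bandwidth} if, for every $t_*>0$, the set of torques it produces is relatively compact in $L^1[0,t_*]$.
\end{defn}

\begin{defn}\label{d2}
A task is \emph{robustly solvable} if there is $\rho>0$ with the following property. For every $\varepsilon>0$ and $x(0)\in\mathcal X_0$, some policy of finite bandwidth ensures, for all $(\sigma,d)$, that the solution of \eqref{pert} exists for all $t\ge0$ and satisfies
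\begin{equation}\label{goal}
x(t)+\rho\mathbb B\subseteq\mathcal S,\qquad\|\beta(t)-e^{-t}\beta(0)\|\le\varepsilon .
\end{equation}
\end{defn}

\begin{remark}
A policy may use the model and the state, and it need not be causal. By Helly's theorem, it has finite bandwidth if the total variation of $\tau$ on each bounded interval has a bound independent of $(\sigma,d)$. The bound may grow arbitrarily as $\varepsilon\to0$. This covers sample-and-hold control with a minimum hold time, rate-limited actuators, and locally Lipschitz dynamic feedback whose closed-loop states are uniformly bounded on bounded intervals. Ideal sliding modes, which react to $\sigma$ instantaneously, are not covered. The factor $e^{-t}$ only fixes the transient toward the constraint.
\end{remark}

The problem is to characterize the robustly solvable tasks, and to solve them without knowing $M,C,g,B$ or $\Sigma$.

\subsubsection{Motivated solution strategy}
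Uncertainty that is much faster than the controller acts through its average, and no design can prevent this. Uncertainty at the speed of the controller has a second effect. The torque then oscillates in step with $G(x,\sigma)$, and their product creates a drift of the kind familiar from highly oscillatory control \cite{sl}. The drift can be invisible in $\beta$ and large in the internal state.

Error feedback makes the overall average of $\dot\beta$ correct. We require more: the average must be correct \emph{separately for each value of the torque}. Over the times at which the torque is near one value, it is almost constant, so it cannot correlate with $G$. Only the first effect then remains.

\section{Main results}\label{s3}
\subsection{Averaged constrained dynamics}
Let $\mathcal M$ be the set of Borel probability measures on $\Sigma$. A subscript $\mu\in\mathcal M$ denotes the average over $\sigma$, as in $F_\mu(x)=\int F(x,\sigma)\,d\mu(\sigma)$. At states where every $D_\mu$ is invertible, define
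\begin{equation}\label{vmu}
\tau_\mu=-D_\mu^{-1}(a_\mu+h),\qquad v_\mu=F_\mu+G_\mu\tau_\mu .
\end{equation}
The torque $\tau_\mu$ gives $\dot\beta=-\beta$ in the averaged system. The \emph{averaged constrained dynamics} are
\begin{equation}\label{Z}
\dot x\in\mathcal Z(x):=\operatorname{conv}\{v_\mu(x):\mu\in\mathcal M\}.
\end{equation}
The set $\mathcal Z(x)$ is compact, and
\begin{equation}\label{Hv}
H(x)v=-h(x)\quad\text{for all }v\in\mathcal Z(x).
\end{equation}

\begin{remark}
The order of operations matters: the system is averaged first and constrained afterwards. The ordinary zero dynamics use only point masses $\mu$. They can be stable for every signal $\sigma$ while \eqref{Z} is unstable (Remark~\ref{gap}).
\end{remark}

\subsection{Calibrated control and error analysis}
Fix a \emph{resolution} $\delta\in(0,1/8]$. Choose $u_1,\dots,u_J\in\mathcal U$ such that every point of $\mathcal U$ is at distance less than $\delta$ from one of them. Put
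\[
\psi_j(u)=\frac{\max\{0,\delta-\|u-u_j\|\}}{\sum_l\max\{0,\delta-\|u-u_l\|\}},\qquad N=\lceil J/\delta^2\rceil .
\]
Divide time into \emph{epochs} $[t_i,t_{i+1})$, with $t_0=0$ and lengths satisfying $T_i/2\le T_{i+1}\le T_i\le\delta$. Epoch $i$ consists of $N$ sampling intervals $I_1,\dots,I_N$ of length $\Delta=T_i/N$. Let $y(t)=e^{-t}\beta(0)$.

The \emph{calibrated control} starts each epoch by setting
\[
r_i=\frac{y(t_{i+1})-\beta(t_i)}{T_i},\qquad z_1=\dots=z_J=0\in\mathbb R^m .
\]
For $k=1,\dots,N$, it then proceeds as follows.
\begin{enumerate}
\item If $k\le J$, take $\tau^k=u_k$, with weights $\lambda_k^k=1$ and $\lambda_j^k=0$ for $j\ne k$. If $k>J$, take any $\tau^k\in\mathcal U$ such that
\begin{equation}\label{law}
\sum_{j=1}^J\psi_j(\tau^k)z_j=0,
\end{equation}
with weights $\lambda_j^k=\psi_j(\tau^k)$.
\item Hold $\tau^k$ on $I_k$. Let $e^k$ be the increment of $\beta$ over $I_k$, minus $\Delta r_i$.
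\item Replace each $z_j$ by $z_j+\lambda_j^ke^k$.
\end{enumerate}
The epoch \emph{fails} if \eqref{law} has no solution. The law reads only samples of $\beta$, which is computed from $\zeta$, $\dot\zeta$ and $w$.

The first proposition bounds the accounts $z_j$ and the constraint error.

\begin{proposition}[Constraint error]\label{p1}
Suppose that $\|\beta(0)\|\le L$. As long as $\|\dot\beta\|\le L$ and no epoch has failed, we have in epoch $i$
\begin{equation}\label{e1}
\|r_i+\beta(t_i)\|\le7L\delta,\qquad\|\beta(t)-y(t)\|\le3LT_i,
\end{equation}
and at its end
\begin{equation}\label{e2}
\sum\nolimits_j\|z_j\|\le3L\delta T_i .
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi_i=\beta(t_i)-y(t_i)$. Assume inductively that $\|\xi_i\|\le6L\delta T_i$, which holds for $i=0$. Since $\|\dot y\|,\|\ddot y\|\le L$ and
\[
r_i=\frac{y(t_{i+1})-y(t_i)}{T_i}-\frac{\xi_i}{T_i},
\]
we get $\|r_i\|\le2L$ and
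\[
\|r_i+\beta(t_i)\|\le LT_i/2+\|\xi_i\|/T_i\le7L\delta .
\]
Within the epoch, $\|\beta-y\|\le\|\xi_i\|+2LT_i\le3LT_i$ and $\|e^k\|\le3L\Delta$.

Before every update, $\sum_j\lambda_j^kz_j=0$. For $k\le J$ this holds because $z_k$ is still zero, and for $k>J$ it is \eqref{law}. The update therefore raises $\sum_j\|z_j\|^2$ by $\sum_j(\lambda_j^k)^2\|e^k\|^2\le(3L\Delta)^2$. By the Cauchy--Schwarz inequality and $J\le\delta^2N$,
\[
\sum\nolimits_j\|z_j\|\le3L\Delta\sqrt{JN}\le3L\delta T_i .
\]
Finally, $\xi_{i+1}=\sum_ke^k=\sum_jz_j$. Hence $\|\xi_{i+1}\|\le6L\delta T_{i+1}$.
\end{proof}

The second proposition is the key step. Although the control reads only $\beta$, the \emph{whole} state follows \eqref{Z} approximately. Write $x_i=x(t_i)$.

\begin{proposition}[Internal motion]\label{p2}
Let $L\ge1$, and let the hypotheses of Proposition~\ref{p1} hold up to $t_i$. Suppose that, for all $\sigma\in\Sigma$, $u\in\mathcal U$ and $\mu\in\mathcal M$:
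\begin{enumerate}
\item[(i)] $F+Gu$ and $a+Du$ are bounded by $L$ and $L$-Lipschitz in $x$ on $x_i+LT_i\mathbb B$;
\item[(ii)] at $x_i$, the matrix $D_\mu$ is invertible, $\|G\|,\|D\|,\|D_\mu^{-1}\|\le L$, and $\tau_\mu+10L^3\delta\mathbb B\subseteq\mathcal U$.
\end{enumerate}
Then, for every measurable $\sigma$, epoch $i$ does not fail, the state stays in $x_i+LT_i\mathbb B$ during it, and
\begin{equation}\label{step}
\dist\Bigl(\frac{x_{i+1}-x_i}{T_i},\mathcal Z(x_i)\Bigr)\le14L^4\delta .
\end{equation}
\end{proposition}

\begin{proof}
By (i), the state stays in the stated ball and $\|\dot\beta\|\le L$. All averaged quantities below are evaluated at $x_i$.

After $k\ge J$ samples, let $\vartheta_j=\Delta\sum_{l\le k}\lambda_j^l$. The first $J$ samples ensure $\vartheta_j>0$. Define $\mu_j\in\mathcal M$ by
\[
\int\gamma\,d\mu_j=\frac1{\vartheta_j}\sum_{l\le k}\lambda_j^l\int_{I_l}\gamma(\sigma(t))\,dt
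\]
for continuous $\gamma$. If $\lambda_j^l>0$, then $\|\tau^l-u_j\|<\delta$. Replacing $(x(t),\tau^l)$ by $(x_i,u_j)$ thus changes each of $a+D\tau$ and $F+G\tau$ by at most $2L^2\delta$. By \eqref{e1}, $-r_i$ is within $7L\delta$ of $h(x_i)$. Since $a_\mu+D_\mu u+h=D_\mu(u-\tau_\mu)$, we obtain
\begin{equation}\label{acc}
\|z_j/\vartheta_j-D_{\mu_j}(u_j-\tau_{\mu_j})\|\le9L^2\delta .
\end{equation}

We first show that \eqref{law} is solvable. For $u\in\mathcal U$, put
\[
\Theta(u)=\sum_j\psi_j(u)\vartheta_j,\qquad
\mu(u)=\sum_j\frac{\psi_j(u)\vartheta_j}{\Theta(u)}\mu_j,
\]
and $Y(u)=\Theta(u)^{-1}\sum_j\psi_j(u)z_j$. Where $\psi_j(u)>0$, replacing $u_j$ by $u$ in \eqref{acc} costs at most $L\delta$. The expression $a_\mu+D_\mu u+h$ is affine in $\mu$, so
\[
\|Y(u)-D_{\mu(u)}(u-\tau_{\mu(u)})\|\le10L^2\delta .
\]
Hence $u-D_{\mu(u)}^{-1}Y(u)$ lies within $10L^3\delta$ of $\tau_{\mu(u)}$, and so in $\mathcal U$. It depends continuously on $u$. Brouwer's theorem gives a fixed point, at which $Y(u)=0$. By induction on $k$, the epoch does not fail.

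Now take $k=N$ and let $X_j=\sum_l\lambda_j^l\int_{I_l}\dot x\,dt$. Then
\[
\|X_j-\vartheta_j(F_{\mu_j}+G_{\mu_j}u_j)\|\le2L^2\delta\vartheta_j .
\]
By \eqref{acc}, $\vartheta_j\|u_j-\tau_{\mu_j}\|\le L\|z_j\|+9L^3\delta\vartheta_j$. Therefore
\[
\|X_j-\vartheta_jv_{\mu_j}\|\le L^2\|z_j\|+11L^4\delta\vartheta_j .
\]
Sum over $j$, using $\sum_jX_j=x_{i+1}-x_i$, $\sum_j\vartheta_j=T_i$ and \eqref{e2}. This gives \eqref{step}, because $\sum_j(\vartheta_j/T_i)v_{\mu_j}\in\mathcal Z(x_i)$.
\end{proof}

\begin{remark}
The unknown matrix $D_{\mu(u)}$ appears only in the proof that \eqref{law} has a solution. It does not appear in \eqref{law} itself. This is why no control direction has to be known.
\end{remark}

\subsection{Path-following control with state and torque limits}
\begin{theorem}[Exact solvability condition]\label{thm1}
Under Assumption~\ref{a1}, the following are equivalent.
\begin{enumerate}
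\item[(a)] The task is robustly solvable.
\item[(b)] There are $\rho>0$ and a closed set $\mathcal R\supseteq\mathcal X_0$, with $\mathcal R+\rho\mathbb B\subseteq\mathcal S$, such that
\begin{equation}\label{auth}
\rho\mathbb B\subseteq h(x)+a_\mu(x)+D_\mu(x)\,\mathcal U
\end{equation}
for all $x\in\mathcal R$ and $\mu\in\mathcal M$, and no solution of
\begin{equation}\label{inv}
\dot x\in\mathcal Z(x)+\bigl(\rho\mathbb B\cap\ker H(x)\bigr)
\end{equation}
leaves $\mathcal R$.
\item[(c)] There are $\rho,\delta_0,c>0$ with the following property. For every $\delta\le\delta_0$ and every constant epoch length $T\le\delta$, the calibrated control applied to \eqref{pert} never fails and achieves \eqref{goal} with $\varepsilon=cT$, for all $x(0)\in\mathcal X_0$, all $(\sigma,d)$ and all $t\ge0$.
\end{enumerate}
The margins $\rho$ in the three statements may differ.
\end{theorem}
\begin{proof}
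See the Appendix. Condition \eqref{auth} makes every $D_\mu$ invertible near $\mathcal R$, so \eqref{inv} is defined there.
\end{proof}

The same law is also optimal in a quantitative sense.

\begin{corollary}[Optimality for every cost]\label{cor1}
Let Assumption~\ref{a1} and (a)--(c) hold. Fix $x(0)\in\mathcal X_0$ and $t_*>0$, and set $d=0$. Let $\Lambda$ be a real functional of state trajectories on $[0,t_*]$, continuous in the uniform norm. Let $\Lambda^*$ be its maximum over the solutions of \eqref{Z} from $x(0)$. Every family of finite-bandwidth policies that ensures $x\in\mathcal S$ and $\|\beta-y\|\le\varepsilon$ satisfies
\[
\liminf_{\varepsilon\to0}\ \sup_\sigma\Lambda(x)\ge\Lambda^* .
\]
The calibrated control with $T\le\delta$ satisfies $\sup_\sigma\Lambda(x)\to\Lambda^*$ as $\delta\to0$.
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The control is told neither $\mathcal S$ nor $\Lambda$. The system and these specifications only determine how small $\delta$ must be. In Theorem~\ref{thm1}, one fixed $\delta$, and hence a fixed memory, serves for all accuracies. The error is then $O(\Delta)$. No causal controller with sampling period $\Delta$ achieves a better order. It applies the same first torque for $d=\pm\rho E\eta$, $\|\eta\|=1$, while the two values of $\beta(\Delta)$ differ by $2\rho\Delta+O(\Delta^2)$.
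\end{remark}

\subsection{Adaptive path-following control}
We now let the controller find its own torque bound and resolution. It monitors one globally Lipschitz function $\omega(x)\ge1+\|\dot q\|$, which measures the size of the state. If $f'$ is bounded, one choice is
\begin{equation}\label{om}
\omega=1+\|\phi\|+\|\dot q\| .
\end{equation}

\begin{assump}\label{a2}
There are constants $c_0,\alpha\ge1$ and a function $V\in C^2$, all unknown, such that for all $x$, $\sigma$ and $\mu$:
\begin{enumerate}
\item[(i)] $D_\mu$ is invertible, and the norms of $F$, $G$, $h$, $H$, $D_\mu^{-1}$, $V$, $\nabla V$, $\nabla^2V$ and the $x$-derivatives of $F,G,H$ are at most $c_0\omega^\alpha$;
\item[(ii)] $\omega$ is bounded on every sublevel set of $V$, and $\nabla V^\top v_\mu\le-1$ wherever $\omega\ge c_0$.
\end{enumerate}
\end{assump}

\begin{remark}
Part (ii) is a Lyapunov condition for ultimate boundedness of \eqref{Z}. Along \eqref{Z}, the function $V_0=\|\beta\|^2+\frac12\phi^\top K\phi$ always satisfies
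\begin{equation}\label{V0}
\dot V_0\le-\tfrac32\|\beta\|^2-\tfrac12\|K\phi\|^2 .
\end{equation}
For $m=n$, bounded $f'$ and the choice \eqref{om}, part (ii) therefore holds automatically.
\end{remark}

Choose numbers $\epsilon_i\in(0,1]$ with $\epsilon_i/2\le\epsilon_{i+1}\le\epsilon_i$ and $\sum_i\epsilon_i=\infty$. The \emph{adaptive control} has an integer level $\ell$, initially larger than $\omega(x(0))$. At level $\ell$, it runs the calibrated control with
\begin{equation}\label{level}
\mathcal U=2^\ell\mathbb B,\qquad\delta=\delta_\ell:=2^{-\ell^2},\qquad T_i=\delta_\ell\epsilon_i .
\end{equation}
When $\omega(x)$ reaches $\ell$, or an epoch fails, it raises $\ell$ by one. It then restarts the calibrated control, with the current time as time zero and $i=0$.

\begin{theorem}[Global path following]\label{thm2}
Let Assumption~\ref{a2} hold. For every initial state and every measurable $\sigma$, the solution of \eqref{sys} under the adaptive control exists for all $t\ge0$. The level changes finitely many times, $\omega(x)$ and $\tau$ are bounded, and
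\[
\limsup_{t\to\infty}\|\beta(t)\|\le c\lim_{i\to\infty}\epsilon_i ,
\]
where $c$ depends only on $c_0$, $\alpha$ and the Lipschitz constant of $\omega$. In particular, $\epsilon_i=1/(i+1)$ gives $\dist(\zeta(t),\mathcal P)\to0$, and also $\dot w\to1$ if $f'$ is bounded.
\end{theorem}

\begin{proof}
At level $\ell$ we have $\omega\le\ell$. Let $L_\ell=c_1\ell^{2\alpha}2^\ell$, where $c_1$ depends only on the three stated constants. For $c_1$ large, the bounds and Lipschitz constants required in Propositions~\ref{p1} and \ref{p2} are at most $L_\ell$ on the unit ball about any point with $\omega\le\ell$. So are $\|\nabla V\|$ and $\|\nabla^2V\|$. In particular $\|\dot x\|\le L_\ell$, and the solution cannot escape within a level.

We have $\|\tau_\mu\|\le2c_0^3\ell^{3\alpha}$ and $L_\ell^5\delta_\ell\to0$. Hence there is $\ell_*$, no smaller than the initial level, such that for all $\ell\ge\ell_*$
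\[
15L_\ell^5\delta_\ell\le1,\qquad2c_0^3\ell^{3\alpha}+1\le2^\ell .
\]
At these levels Proposition~\ref{p2} applies to every epoch, so none fails. If a completed epoch starts with $\omega(x_i)\ge c_0$, then \eqref{step} and Taylor's formula give
\[
V(x_{i+1})-V(x_i)\le T_i(-1+14L_\ell^5\delta_\ell)+\tfrac12L_\ell^3T_i^2\le0 .
\]
Otherwise $V(x_i)\le\bar V:=c_0^{\alpha+1}$. During any epoch, completed or interrupted, $V$ changes by at most $L_\ell^2\delta_\ell$. If $W_\ell$ is the value of $V$ at the start of level $\ell\ge\ell_*$, then throughout that level
\[
V\le\max\{W_\ell,\bar V\}+2L_\ell^2\delta_\ell .
\]
Suppose that level $\ell_*$ is reached. Since $\sum_\ell L_\ell^2\delta_\ell<\infty$, one constant bounds $V$ at all later levels, and hence one constant bounds $\omega$. These levels end only when $\omega$ reaches $\ell$. Thus, in every case, there is a last level $\ell$.

This level lasts forever, because $\sum_iT_i=\infty$. On it, $\omega\le\ell$, $\|\tau\|\le2^\ell$, and no epoch fails. Proposition~\ref{p1} applies whether or not $\ell\ge\ell_*$, and gives $\|\beta-y\|\le3L_\ell\delta_\ell\epsilon_i$ in epoch $i$. Take $c=\sup_\ell3L_\ell\delta_\ell<\infty$. The last claims follow from \eqref{iss} and \eqref{gvf}.
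\end{proof}

With constant $\epsilon_i$, the sampling period is eventually fixed. Exact convergence uses a period that tends to zero.

\section{Analytical examples}\label{s4}
\subsection{A planar body with an uncertain thrust offset}
Let $q=(\zeta,\theta)\in\mathbb R^3$, $\nu=\dot\theta$ and $\Sigma=\mathbb B\subset\mathbb R^2$. Consider
\begin{equation}\label{ex}
\ddot\zeta=\tau-\nu\sigma,\qquad\dot\nu=-\nu/4+\sigma\times\tau,
\end{equation}
where $\sigma\times\tau=\sigma_1\tau_2-\sigma_2\tau_1$ is the moment of a thrust applied at the offset $\sigma$. Take $f(w)=(w,0)$ and $K=I$. Then
\[
\dot\phi=-\operatorname{diag}(2,1)\phi+\beta,\qquad\dot\beta=\tau-\nu\sigma-b,
\]
where $b=-\dot\phi$. If $\bar\sigma$ is the mean of $\mu$, then $\tau_\mu=\nu\bar\sigma+b-\beta$. Along $v_\mu$ we therefore have
\[
\dot\nu=-\nu/4+\bar\sigma\times(b-\beta).
\]
Since $\|b-\beta\|\le2\|\phi\|+2\|\beta\|$, the function $V=\nu^2+33(\|\beta\|^2+\|\phi\|^2)$ satisfies
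\[
\dot V\le-\nu^2/4-\|\beta\|^2-\|\phi\|^2 .
\]
Thus $(\nu,\beta,\phi)$ decays exponentially along \eqref{Z}, and in particular along the ordinary zero dynamics. Theorem~\ref{thm2} applies with \eqref{om}. Theorem~\ref{thm1}(b) also holds, with $\mathcal R$ any positive sublevel set of $V$, $\mathcal S=\mathcal R+\mathbb B$, a large ball $\mathcal U$ and a small $\rho$. The calibrated control then keeps $\nu$ bounded without measuring it. Proportional feedback behaves differently.

\begin{proposition}[Failure of proportional feedback]\label{p3}
Apply $\tau=b-\kappa\beta$ to \eqref{ex}, where the scalar $\kappa\ge0$ is produced by any locally Lipschitz static or dynamic state feedback. Let $\phi(0)=0$ and $\beta(0)\ne0$. Suppose that, for every $\sigma$, the solution exists for all $t\ge0$ and $\|\beta\|\le\bar\beta$. If $\nu(0)>13\bar\beta$, then some continuous $\sigma$ gives
\[
\nu(t)\ge(\nu(0)-13\bar\beta)\,e^{t/4}.
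\]
\end{proposition}

\begin{proof}
The equation for $\phi$ gives $|\phi_1|\le\bar\beta/2$ and $|\phi_2|\le\bar\beta$, so $\|b\|\le3\bar\beta$. Let $\beta^\perp=(-\beta_2,\beta_1)$. While $\beta\ne0$, choose
\[
\sigma=\frac{\beta^\perp-\beta}{\sqrt2\,\|\beta\|}.
\]
Then
\[
\frac{d}{dt}\|\beta\|=-\kappa\|\beta\|+\frac{\nu}{\sqrt2},\qquad
\dot\nu=-\frac\nu4+\frac{\kappa\|\beta\|}{\sqrt2}+\sigma\times b .
\]
The gain cancels in $W=\nu+\|\beta\|/\sqrt2$:
\[
\dot W=\nu/4+\sigma\times b\ge(W-13\bar\beta)/4 .
\]
Integration and $\nu\ge W-\bar\beta$ give the stated bound. In particular $\nu>0$, so $\frac{d}{dt}\|\beta\|\ge-\kappa\|\beta\|$. By the existence hypothesis, $\kappa$ is bounded on bounded intervals. Hence $\beta$ never vanishes, and $\sigma$ is defined for all time.
\end{proof}

Take $\sigma=0$ as the nominal model. Then \eqref{ex} satisfies Assumptions~1--4 of \cite{yin}, because $D=I$ and the matched uncertainty is bounded by $1+|\nu|$. With the weight $P=I$ used in the simulations there, the adaptive robust controller has the form $\tau=b-\kappa\beta$. The proof of \cite[Theorem~2]{yin} bounds $\beta$ and the adaptive parameter independently of $\nu(0)$. The torque then grows at most linearly in the state, so solutions are global. Proposition~\ref{p3} therefore applies for large $\nu(0)$. The path-following error stays bounded, as that theorem asserts, but the angular rate and the torque are unbounded. A smaller error bound $\bar\beta$ only lowers the threshold $13\bar\beta$.

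\begin{remark}\label{gap}
Replace the second equation of \eqref{ex} by
\[
\dot\nu=-\nu/4+\nu\|\sigma\|^2-\sigma^\top\tau .
\]
On $\beta=\phi=0$, the exact torque is $\nu\sigma$. The ordinary zero dynamics are then $\dot\nu=-\nu/4$ for every signal $\sigma$. However, the measure with equal masses at $(\pm1,0)$ gives $\dot\nu=3\nu/4$ in \eqref{Z}. Assumption~\ref{a1} bounds $\nu$ on $\mathcal S$. By Theorem~\ref{thm1}, no such task that admits $\nu(0)\ne0$ is robustly solvable.
\end{remark}

\subsection{A PVTOL aircraft with and without roll damping}
Add a roll damping $c_\theta\ge0$ to the aircraft of \cite{yin}:
\begin{align*}
m_a\ddot\zeta&=\begin{bmatrix}-\sin\theta&\cos\theta\\ \cos\theta&\sin\theta\end{bmatrix}\tau-\begin{bmatrix}0\\m_ag_0\end{bmatrix}+d_\zeta,\\
J_a\dot\nu&=\tau_2-c_\theta\nu+d_\theta,\qquad\nu=\dot\theta .
\end{align*}
Here $\sigma=(m_a,J_a,d_\zeta,d_\theta)$ ranges over a compact set on which $m_a,J_a>0$. Let $f',f'',f'''$ be bounded.

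\begin{proposition}[Role of roll damping]
If $c_\theta>0$, Assumption~\ref{a2} holds with \eqref{om}. If $c_\theta=0$, no task satisfying Assumption~\ref{a1} is robustly solvable.
\end{proposition}

\begin{proof}
Each $D_\mu$ is an orthogonal matrix multiplied by the mean of $1/m_a$. Hence $\|\tau_\mu\|\le c(1+\|\phi\|+\|\beta\|)$. If $c_\theta>0$, then along $v_\mu$
\[
\tfrac{d}{dt}\nu^2\le-c_2\nu^2+c_3(1+\|\phi\|^2+\|\beta\|^2)
\]
for some $c_2,c_3>0$. By \eqref{V0}, $V=\nu^2+c_4V_0$ satisfies Assumption~\ref{a2}(ii) for large $c_4$. The bounds on the derivatives of $f$ give part (i).

Let $c_\theta=0$, and suppose that Theorem~\ref{thm1}(b) holds. By Assumption~\ref{a1}, $|\nu|\le\bar\nu$ on $\mathcal S$ for some $\bar\nu$. Fix $\mu$ and $x(0)\in\mathcal X_0$, and perturb $v_\mu$ only in the directions $(\theta,\nu)$. These lie in $\ker H$ and do not affect $(\zeta,\dot\zeta,w)$. We obtain
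\[
\dot\theta=\nu+d_1,\qquad\dot\nu=\Gamma(t,\theta)+d_2,
\]
with $\Gamma$ periodic in $\theta$. On the cylinder of $(\theta\bmod2\pi,\nu)$, the set reachable at time $1$ contains a disk. From then on, take $d_1=0$ and $d_2=\rho\nu/\bar\nu$. The flow has divergence $\rho/\bar\nu>0$, so the area of the image of the disk tends to infinity. By invariance of $\mathcal R$, this image stays in the band $|\nu|\le\bar\nu$, whose area is finite. This is a contradiction.
\end{proof}

\section{Conclusion}\label{s5}
Under arbitrarily fast uncertainty, the averaged constrained dynamics \eqref{Z} take the place of the zero dynamics. Under Assumption~\ref{a1}, they decide exactly which tasks are robustly solvable at finite bandwidth, and the calibrated control solves all of these without a model. Under Assumption~\ref{a2}, its adaptive version works from every initial state.

The necessity result concerns the given field, and does not exclude success with another field or timing law. The control assumes exact samples, stores on the order of $\delta^{-m}$ accounts, and solves \eqref{law} at each step. Efficient implementations, measurement noise and redundant actuators are left for future work.

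\appendix
\subsection*{Proof of Theorem \ref{thm1}}
We begin with a consequence of \eqref{auth}. Suppose that it holds on a set $\mathcal R$ with $\mathcal R+\rho\mathbb B\subseteq\mathcal S$. On $\mathcal R$, each $D_\mu$ is onto, hence invertible, and $\tau_\mu+\rho D_\mu^{-1}\mathbb B\subseteq\mathcal U$. Therefore
\[
\|D_\mu^{-1}\|\le\frac{\operatorname{diam}\mathcal U}{2\rho},\qquad
\tau_\mu+\frac{\rho}{\|D_\mu\|}\mathbb B\subseteq\mathcal U .
\]
Let $Q_\mu=I-G_\mu D_\mu^{-1}H$. By Assumption~\ref{a1}, there is $s\in(0,\rho/4]$ with the following property.
\begin{itemize}
\item[$(*)$] On $\mathcal R+2s\mathbb B$, uniformly in $\mu$, the functions $D_\mu^{-1}$, $v_\mu$, $Q_\mu$ and their derivatives are bounded, and $\tau_\mu+s\mathbb B\subseteq\mathcal U$.
\end{itemize}
Below, $c$ denotes constants that depend only on the system, the task, $\rho$ and $s$.

\medskip
\emph{(a) implies (b).} Take $\rho$ from Definition~\ref{d2}. The set $\mathcal S_\rho=\{x:x+\rho\mathbb B\subseteq\mathcal S\}$ is closed. A \emph{relaxed signal} is a piecewise constant map $(\mu,d):[0,t_*]\to\mathcal M\times\rho\mathbb B$, for any $t_*>0$. Let $\mathcal R$ be the set of states $p$ with this property: for every relaxed signal there is a measurable $\tau$, with values in $\mathcal U$, such that the solution of
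\begin{equation}\label{rel}
\dot x=F_{\mu(t)}(x)+G_{\mu(t)}(x)\tau+d(t),\qquad x(0)=p,
\end{equation}
stays in $\mathcal S_\rho$ and satisfies $h(x(t))=e^{-t}h(p)$ on $[0,t_*]$. Clearly $\mathcal R\subseteq\mathcal S_\rho$.

\emph{Step 1: $\mathcal R$ contains $\mathcal X_0$ and is closed.} Fix $p\in\mathcal X_0$ and a relaxed signal. Ordinary controls are dense among relaxed controls \cite[Ch.~IV]{warga}. That is, there are measurable $\sigma_k:[0,t_*]\to\Sigma$ such that
\begin{equation}\label{chat}
\int_0^{t_*}\!\gamma(t,\sigma_k(t))\,dt\to\int_0^{t_*}\!\!\int_\Sigma\gamma(t,\cdot)\,d\mu(t)\,dt
\end{equation}
for every $\gamma\in L^1([0,t_*];C(\Sigma))$.

Fix $\varepsilon$, and apply its policy to $(\sigma_k,d)$, extended arbitrarily beyond $t_*$. Call the resulting torques $\tau_{[k]}$ and the trajectories $x_{[k]}$. The trajectories lie in $\mathcal S_\rho$ and have speed at most $c$. By the Arzel\`a--Ascoli theorem and finite bandwidth, a subsequence satisfies $x_{[k]}\to x^\varepsilon$ uniformly and $\tau_{[k]}\to\tau^\varepsilon$ in $L^1$. Hence
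\[
F(x_{[k]},\cdot)+G(x_{[k]},\cdot)\tau_{[k]}\to F(x^\varepsilon,\cdot)+G(x^\varepsilon,\cdot)\tau^\varepsilon
\]
componentwise in $L^1([0,t_*];C(\Sigma))$. Apply \eqref{chat} to the limit, restricted to $[0,t]$. It follows that $(x^\varepsilon,\tau^\varepsilon)$ solves \eqref{rel} in integral form. It also satisfies \eqref{goal}.

Now let $\varepsilon\to0$. Along a subsequence, $x^\varepsilon\to x$ uniformly and $\tau^\varepsilon\to\tau$ weakly in $L^2$. The limit $\tau$ takes values in $\mathcal U$, which is closed and convex. Equation \eqref{rel} is affine in $\tau$, so it passes to the limit. Thus $p\in\mathcal R$. The same limit argument, applied to a convergent sequence of initial states in $\mathcal R$, shows that $\mathcal R$ is closed.

\emph{Step 2: \eqref{auth} holds.} Let $p\in\mathcal R$ and $\|\eta\|\le\rho$. Use a constant $\mu$ and $d=-E\eta$. Let $\bar\tau_t\in\mathcal U$ be the mean of the corresponding torque over $[0,t]$. By \eqref{E}, as $t\to0$,
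\[
\frac{e^{-t}-1}{t}h(p)=a_\mu(p)+D_\mu(p)\bar\tau_t-\eta+o(1).
\]
Any limit point $u\in\mathcal U$ of $\bar\tau_t$ satisfies $\eta=h(p)+a_\mu(p)+D_\mu(p)u$. This proves \eqref{auth}, and so $(*)$ holds.

\emph{Step 3: invariance.} Let $p\in\mathcal R$. Take a relaxed signal that equals a constant $(\mu,d)$ on a short interval $[0,t]$ and is arbitrary afterwards. For $t\le s/c$, the trajectory in the definition of $\mathcal R$ stays within $s$ of $p$ on $[0,t]$. There the identity $H\dot x=-h$ forces $\tau=\tau_\mu-D_\mu^{-1}Hd$, that is,
\begin{equation}\label{ode}
\dot x=v_\mu(x)+Q_\mu(x)d .
\end{equation}
Solutions of \eqref{ode} are unique, so $x(t)$ does not depend on how the signal is continued. The remainder of the trajectory then shows that $x(t)\in\mathcal R$.

Let $x$ be within $s$ of $\mathcal R$, and let $p$ be a nearest point of $\mathcal R$. The solution of \eqref{ode} from $p$ initially stays in $\mathcal R$. Hence $(x-p)^\top(v_\mu(p)+Q_\mu(p)d)\le0$, and by $(*)$,
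\[
(x-p)^\top(v_\mu(x)+Q_\mu(x)d)\le c\|x-p\|^2 .
\]
We have $Q_\mu(x)d=d$ for $d\in\ker H(x)$. Taking convex combinations over $\mu$ gives the same inequality for every velocity allowed by \eqref{inv}. Along a solution of \eqref{inv} near $\mathcal R$, we thus have
\[
\frac{d}{dt}\dist(x,\mathcal R)^2\le2c\,\dist(x,\mathcal R)^2
\]
almost everywhere. By Gronwall's inequality, no solution leaves $\mathcal R$.

\medskip
\emph{(b) implies (c).} Take $\rho$ and $\mathcal R$ from (b). We prove (c) with a smaller margin $\rho'\le\rho/2$. Regard $(\sigma,d)\in\Sigma\times\rho'\mathbb B$ as the uncertainty and $F+d$ as the drift. Propositions~\ref{p1} and \ref{p2} use only the form \eqref{sys}, so they apply to this enlarged system.

Consider a measure on $\Sigma\times\rho'\mathbb B$ with first marginal $\mu$ and mean perturbation $\bar d$. The torque and velocity in \eqref{vmu} become $\tau_\mu-D_\mu^{-1}H\bar d$ and $v_\mu+Q_\mu\bar d$. By $(*)$, they are within $c\rho'$ of $\tau_\mu$ and $v_\mu$. We can therefore fix $L\ge\sup_{\mathcal S}\|h\|$ such that, for small $\delta$ and $\rho'$, we have $LT\le s$, and conditions (i) and (ii) of Proposition~\ref{p2} hold whenever $x_i\in\mathcal R+s\mathbb B$.

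Assume inductively that $x_0,\dots,x_i\in\mathcal R+s\mathbb B$. Then epochs $0,\dots,i$ do not fail. Let $\bar x$ be the piecewise linear interpolation of $x_0,\dots,x_{i+1}$. On each epoch $l\le i$,
\begin{equation}\label{bar}
\|\bar x-x_l\|\le LT,\qquad\dist(\dot{\bar x},\mathcal Z(x_l))\le c(\delta+\rho').
\end{equation}
Here $\mathcal Z$ is that of the original system. Put $\eta=h(\bar x)-y$. By \eqref{e1}, $\|\eta\|\le cT$ and $\|y-h(x_l)\|\le cT$. By \eqref{Hv} and \eqref{bar},
\[
\|\dot\eta\|=\|H(\bar x)\dot{\bar x}+y\|\le c(\delta+\rho').
\]
Define $\tilde x=\bar x-E\eta$. Then $\tilde x(0)=x_0$, and $\|\tilde x-x_l\|\le cT\le s$ on epoch $l$ for small $\delta$. Using $(*)$,
\begin{equation}\label{tilde}
\dist(\dot{\tilde x},\mathcal Z(\tilde x))\le c(\delta+\rho'),
\end{equation}
with $c$ independent of $i$. Choose $\delta_0$ and $\rho'$ so that the right side is at most $\rho$.

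By \eqref{E}, $h(\tilde x)=y$ exactly. Hence $H(\tilde x)\dot{\tilde x}=-h(\tilde x)$. By \eqref{Hv}, the difference between $\dot{\tilde x}$ and its nearest point in $\mathcal Z(\tilde x)$ lies in $\ker H(\tilde x)$. Thus $\tilde x$ solves \eqref{inv} and stays in $\mathcal R$. Consequently $\dist(x_{i+1},\mathcal R)\le cT\le s$, which completes the induction.

At all times, $\dist(x(t),\mathcal R)\le2s\le\rho/2$, so $x(t)+\rho'\mathbb B\subseteq\mathcal S$. The error bound in \eqref{goal} is \eqref{e1}.

\medskip
\emph{(c) implies (a).} Fix $\delta\le\delta_0$ and $T\le\min\{\delta,\varepsilon/c\}$. The calibrated control is piecewise constant with a fixed period and has values in $\mathcal U$. It therefore has finite bandwidth. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor1}}
Let $\Omega$ be the set of solutions of \eqref{Z} on $[0,t_*]$ from $x(0)$. They stay in $\mathcal R$, near which $(*)$ holds. We use two standard facts about uniformly bounded and Lipschitz families of vector fields \cite[Ch.~1--2]{ac}.
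\begin{itemize}
\item \emph{Relaxation.} The solutions of $\dot x=v_{\mu(t)}(x)$ with piecewise constant $\mu$ are uniformly dense in $\Omega$.
\item \emph{Closure.} If curves in $\mathcal R$ start at $x(0)$ and $\dist(\dot x,\mathcal Z(x))\to0$ uniformly, a subsequence converges uniformly to an element of $\Omega$. In particular, $\Omega$ is compact.
\end{itemize}

For the lower bound, repeat Step~1 with $d=0$, with $\mathcal S$ in place of $\mathcal S_\rho$, and with a piecewise constant $\mu$. By continuity, the policy of accuracy $\varepsilon$ has $\sup_\sigma\Lambda\ge\Lambda(x^\varepsilon)$. Every limit point of $x^\varepsilon$ solves \eqref{rel} with $h(x)=y$. By $(*)$ and the invariance of $\mathcal R$, it is the unique solution of $\dot x=v_{\mu(t)}(x)$. The relaxation property now gives the lower bound $\Lambda^*$.

For the calibrated control, \eqref{tilde} holds with $\rho'=0$, and $\|x-\tilde x\|\le c\delta$ uniformly in $\sigma$. The closure property gives $\limsup_{\delta\to0}\sup_\sigma\Lambda\le\Lambda^*$. The lower bound applies to this control too, so the limit equals $\Lambda^*$. \hfill$\square$

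\end{document}
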